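# The Radius of Convergence of Newton's Method on Two Equivalent Systems from Linear Programming, without Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A point of the central path of a linear program can be computed by applying Newton's method to the log-barrier optimality conditions or to the perturbed primal-dual conditions. For nondegenerate programs and a small barrier parameter $\mu$, Villalobos, Tapia, and Zhang showed that the Euclidean radius of convergence has order $\mu$ for the first system and is bounded away from zero for the second. We determine both radii up to absolute constants for every $\mu>0$, assuming only full row rank and primal and dual strict feasibility. The first radius is within a factor $3/2$, and the second within a factor $3$, of the distance to the nearest point where the Newton step is undefined. On degenerate programs the second radius is asymptotic to $\kappa\mu$, with an explicit constant $\kappa$. The factor $3$ also holds for strictly feasible convex quadratic programs, where the primal-dual radius has order $1$, $\sqrt\mu$, or $\mu$.

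**Key words.** Newton's method; sphere of convergence; degeneracy; distance to singularity; linear programming

## 1 Introduction

Two systems of equations with the same solution may have very different regions of convergence for Newton's method. Villalobos, Tapia, and Zhang [10] measured this effect for two descriptions of the central path of a linear program. Let $r_B(\mu)$ and $r_P(\mu)$ be the radii of the largest balls of convergence for the log-barrier system and the perturbed primal-dual system. Under primal and dual nondegeneracy, they proved that
$$K_1\mu\le r_B(\mu)\le K_2\mu\qquad\text{and}\qquad r_P(\mu)\ge D_1$$
for small $\mu$, with unspecified positive constants depending on the problem. Their experiments suggested that both radii tend to zero on degenerate problems, but they gave no theory for that case.

The comparison was extended to nonlinear programs, again under regularity assumptions, in [11]. S. Wright [13] had obtained convergence balls of radius proportional to $\mu^\alpha$, $\alpha>1$, for the nonlinear log-barrier method. Wright and Orban [14] studied the location and local uniqueness of barrier minimizers on degenerate problems. We know of no earlier two-sided estimate of $r_P(\mu)$ with constants independent of the problem.

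A ball of convergence cannot contain a point where the Newton step is undefined. We show that this obstruction determines both radii. Let $d_B(\mu)$ and $d_P(\mu)$ be the distances from the central point to the nearest such point for the two systems. For every primal and dual strictly feasible program of full row rank, and every $\mu>0$, we prove
$$\tfrac23\,d_B(\mu)\le r_B(\mu)\le d_B(\mu),\qquad \tfrac13\,d_P(\mu)\le r_P(\mu)\le d_P(\mu).$$
The second pair of inequalities is the main result. A refinement gives the exact limit of $r_P(\mu)/\mu$ on degenerate programs. It follows that nondegeneracy is necessary, as well as sufficient, for $r_P(\mu)$ to stay away from zero as $\mu\to0$.

Section 2 describes the two systems, and section 3 proves the bounds above. Section 4 treats nondegenerate and degenerate problems as $\mu\to0$. Section 5 covers convex quadratic programs, and section 6 concludes.

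## 2 Two Equivalent Formulations

Let $A\in R^{m\times n}$ with $1\le m<n$. The linear program
$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0 \tag{1}$$
has the optimality conditions
$$A^Ty+z=c,\qquad Ax=b,\qquad XZe=0,\qquad x,z\ge0, \tag{2}$$
where $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, and $e$ is the vector of ones. For $\mu>0$, the log-barrier system is
$$F_B(x,y;\mu)\equiv\begin{bmatrix}A^Ty+\mu X^{-1}e-c\\ Ax-b\end{bmatrix}=0, \tag{3}$$
and the perturbed primal-dual system is
$$F_P(x,y,z;\mu)\equiv\begin{bmatrix}A^Ty+z-c\\ Ax-b\\ XZe-\mu e\end{bmatrix}=0. \tag{4}$$

**Standing Assumption.** The matrix $A$ has rank $m$, and the two linear equations in (2) have a solution with $x,z>0$.

### Central Path

We use the following standard facts [4, 12]. For each $\mu>0$, system (4) has exactly one solution $(x_\mu,y_\mu,z_\mu)$ with $x_\mu,z_\mu>0$, and $(x_\mu,y_\mu)$ solves (3). As $\mu\to0$, these points converge to a solution $(x^*,y^*,z^*)$ of (2) with $w^*\equiv x^*+z^*>0$.

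### Preliminaries

Products, quotients, powers, and other scalar functions of vectors act componentwise. Norms without a subscript are Euclidean or spectral. We write $\|G\|_{4/3\to4}=\max\{\|Gf\|_4:\|f\|_{4/3}=1\}$.

Let $\mathcal B=\{i:x_i^*>0\}$ and $\mathcal N=\{i:z_i^*>0\}$. The directions of the primal and dual optimal faces form the subspaces
$$\mathcal T_x=\{\xi:A\xi=0,\ \xi_{\mathcal N}=0\},\qquad \mathcal T_z=\{\eta\in\operatorname{range}A^T:\eta_{\mathcal B}=0\}.$$
The primal solution is unique exactly when $\mathcal T_x=\{0\}$, that is, when $A_{\mathcal B}$ has independent columns. The dual solution is unique exactly when $\mathcal T_z=\{0\}$, that is, when $A_{\mathcal B}$ has rank $m$. We call the program *nondegenerate* if both hold, which is the assumption of [10], and *degenerate* otherwise.

## 3 Sphere of Convergence: Analysis

We first collect the facts needed about the points where the Newton step is undefined. We then treat systems (3) and (4) in turn.

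### 3.1 Preliminaries

As in [10], Newton's method takes full steps with $\mu$ fixed, and no sign restrictions are imposed on the iterates. A superscript $+$ denotes the next iterate.

**Definition.** The *radius of the sphere of convergence* at a solution is the supremum of the numbers $r$ such that, from every point at distance less than $r$, Newton's method is well defined and converges to that solution. For the central solutions of (3) and (4), we denote it by $r_B(\mu)$ and $r_P(\mu)$.

In both systems the next iterate does not depend on the current $y$, so $y$ can be ignored when measuring starting distances.

The Jacobian of (3) is nonsingular for $x>0$, and (3) is undefined when a component of $x$ vanishes. Hence
$$d_B(\mu)=\min_i(x_\mu)_i=\mu/\|z_\mu\|_\infty .$$

For system (4), put $\Lambda=\{(\xi,\eta):A\xi=0,\ \eta\in\operatorname{range}A^T\}$. In this section we use only the following properties of $\Lambda$:
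$$\dim\Lambda=n,\qquad \xi^T\eta'=\eta^T\xi',\qquad \xi^T\eta\ge0\qquad\text{for }(\xi,\eta),(\xi',\eta')\in\Lambda. \tag{5}$$
The Jacobian of (4) is singular exactly when $(x,z)$ belongs to the closed cone
$$\Sigma=\{(x,z): z\xi+x\eta=0\text{ for some nonzero }(\xi,\eta)\in\Lambda\}.$$
No positive point lies in $\Sigma$. Indeed, at such a point $0\le\xi^T\eta=-\sum_i(z_i/x_i)\xi_i^2$ forces $\xi=\eta=0$. Thus $d_P(\mu)=\operatorname{dist}((x_\mu,z_\mu),\Sigma)$ is positive.

For fixed $(\xi,\eta)$, the nearest point satisfying $z\xi+x\eta=0$ is found by projecting each pair $((x_\mu)_i,(z_\mu)_i)$ separately. This gives
$$d_P(\mu)^2=\min_{0\ne(\xi,\eta)\in\Lambda}\ \sum_{i:\,(\xi_i,\eta_i)\neq0}\frac{\big((z_\mu)_i\xi_i+(x_\mu)_i\eta_i\big)^2}{\xi_i^2+\eta_i^2}. \tag{6}$$

Write $(p,q)=(x-x_\mu,z-z_\mu)$ for the error. If $(x,z)\notin\Sigma$, the Newton equations and the identity $\mu e=(x-p)(z-q)$ give
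$$(p^+,q^+)\in\Lambda,\qquad zp^++xq^+=pq. \tag{7}$$
The linear equations of (4) hold after one step. Since $A^T$ is injective, convergence of $(x,z)$ implies convergence of $y$.

We now rotate each coordinate pair. Write
$$x_\mu=\rho\cos\theta,\qquad z_\mu=\rho\sin\theta,\qquad \rho_{\min}=\min_i\rho_i,$$
with $\rho>0$ and $\theta\in[0,\pi/2]^n$. For any $(p,q)\in R^{2n}$ define
$$\begin{aligned}g&=p\sin\theta+q\cos\theta,&\qquad h&=p\cos\theta-q\sin\theta,\\ a&=p\cos\theta+q\sin\theta,& t&=q\cos\theta-p\sin\theta.\end{aligned}$$
Both $(g_i,h_i)$ and $(a_i,t_i)$ are orthogonal transforms of $(p_i,q_i)$. Let $\sigma=\sin2\theta\in[0,1]^n$, and let $g',h'$ correspond to a second vector $(p',q')$. Direct expansion gives
$$qp'+pq'=ag'+th',\qquad pq'-qp'=hg'-gh', \tag{8}$$
$$t^2=g^2-2\sigma pq,\qquad 2pq=\sigma(g^2-h^2)+2gh\cos2\theta. \tag{9}$$

**Lemma 3.1.1** *The map $(p,q)\mapsto f=\rho^{1/2}g$ is an isomorphism from $\Lambda$ onto $R^n$. There is a symmetric matrix $G$ such that $\rho^{-1/2}h=Gf$ on $\Lambda$.*

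*For an arbitrary point $(x,z)=(x_\mu+p,z_\mu+q)$, define the linear operator*
$$K\phi=(a/\rho)\phi+t\,(G\phi).$$
*Then $(x,z)\in\Sigma$ exactly when $I+K$ is singular. Otherwise the next Newton error satisfies*
$$(I+K)f^+=\rho^{-1/2}pq. \tag{10}$$
*If $(p,q)\in\Lambda$, the right side of (10) equals $\frac12Kf$. The operator norm of $K$ on $\ell_{4/3}$ satisfies*
$$\|K\|_{4/3}\le\|a/\rho\|_\infty+\|t\|\,\|G\|_{4/3\to4}. \tag{11}$$

*Proof.* We have $\rho g=z_\mu p+x_\mu q$ and $(x_\mu,z_\mu)\notin\Sigma$. The map is therefore injective on $\Lambda$, and it is bijective by (5). This defines $G$. Summing the second identity in (8) and using (5) gives $h^Tg'=g^Th'$ on $\Lambda$, so $G$ is symmetric.

For $(p',q')\in\Lambda$, the first identity in (8) gives
$$\rho^{-1/2}(zp'+xq')=\rho^{-1/2}\big((\rho+a)g'+th'\big)=(I+K)f'.$$
This proves the singularity criterion and, with (7), equation (10). The same identity gives $2pq=ag+th$, which equals $\rho^{1/2}Kf$ when $(p,q)\in\Lambda$. Finally, (11) follows from Hölder's inequality $\|t\phi\|_{4/3}\le\|t\|\,\|\phi\|_4$. □

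The next lemma converts the absence of nearby singular points into norm bounds. The link between structured distance to singularity and real eigenvalues of diagonally scaled matrices is classical; see Rump [8]. Ma, Végh, and Vladu [3] recently used Rump's theory to analyze Newton steps for sufficient complementarity problems, in weighted neighborhoods whose size depends on $n$. In our setting, the symmetry of $G$ gives bounds independent of $n$.

**Lemma 3.1.2** *Let $d=d_P(\mu)$. Then:*

*(i) $\rho_{\min}\ge d$.*

*(ii) $\|W^{1/2}GW^{1/2}\|\le\|w\|/d$ for every $w\ge0$, where $W=\operatorname{diag}(w)$.*

*(iii) $\|G\|_{4/3\to4}\le\sqrt2/d$.*

*(iv) $1/\Gamma\le d\le\sqrt3/\Gamma$, where $\Gamma=\big(\rho_{\min}^{-2}+\|G\|_{4/3\to4}^2\big)^{1/2}$.*

*Proof.* Setting $x_i=z_i=0$ produces a zero row in the Jacobian. This proves (i).

Let $\lambda\ne0$ be an eigenvalue of the symmetric matrix in (ii), with eigenvector $\phi$. Then $f=W^{1/2}\phi$ is nonzero and $WGf=\lambda f$. Choose $(p,q)$ with $a=0$ and $t=-w/\lambda$. For this choice $(I+K)f=0$, so $\Sigma$ contains a point at distance $\|w\|/|\lambda|$ from $(x_\mu,z_\mu)$. This proves (ii).

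For (iii), let $\|f\|_{4/3}=\|f'\|_{4/3}=1$ and put $w=\max(|f|,|f'|)^{2/3}$. Then $\|w\|^2\le2$. We can write $f=W^{1/2}\phi$ and $f'=W^{1/2}\phi'$ with $|\phi|\le|f|^{2/3}$ and $|\phi'|\le|f'|^{2/3}$. Thus $\|\phi\|,\|\phi'\|\le1$, and (ii) gives $|f'^TGf|\le\sqrt2/d$. Duality between $\ell_{4/3}$ and $\ell_4$ yields (iii).

The upper bound in (iv) follows from (i) and (iii). By (11) and the Cauchy–Schwarz inequality, $\|K\|_{4/3}\le\Gamma\|(p,q)\|$. Hence $I+K$ is nonsingular when $\|(p,q)\|<1/\Gamma$, which gives the lower bound. □

### 3.2 Sphere of Convergence for System (3)

For $x>0$, write $x=x_\mu(e+u)$, and let $L=\{v:A(x_\mu v)=0\}$. Substituting $c=A^Ty_\mu+z_\mu$ into the Newton equations for (3) gives
$$u^+\in L,\qquad A^T(y^+-y_\mu)=z_\mu\,\frac{u^++u^2}{(e+u)^2}. \tag{12}$$
In particular, $\zeta\equiv-(u^++u^2)/(e+u)^2$ belongs to $L^\perp$. Therefore
$$u^+=-\Pi_u(u^2), \tag{13}$$
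where $\Pi_u$ is the orthogonal projector onto $L$ for the norm $v\mapsto\|v/(e+u)\|$.

**Lemma 3.2.1** *If the starting point satisfies $\|u\|<2/3$, then Newton's method on (3) is well defined and converges to $(x_\mu,y_\mu)$.*

*Proof.* For $i\ne j$ we have $u_i-\frac72u_j\le\frac{\sqrt{53}}2\|u\|<\frac52$. Thus $(1+u_i)/(1+u_j)\le\frac72$ for all $i,j$. The reflection $I-2\Pi_u$ is an isometry of the weighted norm, so (13) gives $\|u^2+2u^+\|\le\frac72\|u^2\|$. Consequently
$$\|u^+\|\le\tfrac94\|u\|^2<1.$$

It remains to prove convergence from any $u\in L$ with $\|u\|<1$. For this feasible case we use the argument of Roos and Vial [7]. Put $s=(u^+-u)/(e+u)$. Then
$$e+u^+=(e+u)(e+s),\qquad (e+u)(e+\zeta)=e-s.$$
Since $u^+-u\in L$, the vector $s$ is orthogonal to $(e+u)L^\perp$. Hence
$$\|s\|=\min_{\zeta'\in L^\perp}\|e-(e+u)(e+\zeta')\|.$$
Taking $\zeta'=0$ gives $\|s\|\le\|u\|<1$, so $x^+>0$. Moreover $e-(e+u^+)(e+\zeta)=s^2$, and the same minimum property at $u^+$ gives $\|s^+\|\le\|s\|^2$.

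By induction all iterates are positive and $\sum_k\|s^k\|<\infty$. The products $e+u^k=(e+u^0)\prod_{j<k}(e+s^j)$ therefore converge to a positive vector $e+\bar u$. In the limit, $\bar u\in L$ and $\bar u/(e+\bar u)\in L^\perp$. Their inner product vanishes only if $\bar u=0$. Convergence of $y$ follows from (12). □

**Theorem 3.2.2** *For every $\mu>0$,*
$$\frac23\,\frac{\mu}{\|z_\mu\|_\infty}\le r_B(\mu)\le\frac{\mu}{\|z_\mu\|_\infty}.$$
*If the dual solution is unique and $z^*\neq0$, then $r_B(\mu)=\mu/\|z_\mu\|_\infty$ for all sufficiently small $\mu$.*

*Proof.* The upper bound is $d_B(\mu)$. The lower bound follows from Lemma 3.2.1, because $\|u\|\le\|x-x_\mu\|/d_B(\mu)$.

For the last assertion, $A_{\mathcal B}$ has rank $m$, so there is a matrix $M$ with $A_{\mathcal B}M=A_{\mathcal N}$. Put $E=-(X_\mu)_{\mathcal B}^{-1}M(X_\mu)_{\mathcal N}$. Then $\|E\|=O(\mu)$, and $(E\phi,\phi)\in L$ for every $\phi$. Let $\delta=1/(8\sqrt n)$, and take $\mu$ so small that $\epsilon\equiv8\|E\|\le\delta/(8\sqrt n)$.

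Suppose that $\|u_{\mathcal B}\|\le\delta$ and $\|u_{\mathcal N}\|_\infty<1$. For $v\in R^n$, let $\psi=(\Pi_uv-v)/(e+u)$. Comparing $\Pi_uv$ with $(Ev_{\mathcal N},v_{\mathcal N})\in L$ gives
$$\|\psi\|\le2(\|v_{\mathcal B}\|+\|E\|\,\|v\|).$$
For $i\in\mathcal N$, the vector $\psi/(e+u)$ is orthogonal to $(Ee_i,e_i)$, where $e_i$ is a coordinate vector. Thus $|\psi_i|/(1+u_i)\le2\|E\|\,\|\psi\|$. These two estimates imply
$$|(\Pi_uv-v)_i|\le\epsilon(1+u_i)^2\|v\|\quad(i\in\mathcal N),\qquad \|(\Pi_uv)_{\mathcal B}\|\le4\|v_{\mathcal B}\|+\epsilon\|v\|. \tag{14}$$
Taking $v=-u^2$, whose norm is at most $\sqrt n$, we obtain
$$|u_i^++u_i^2|\le\tfrac\delta8(1+u_i)^2\le\tfrac\delta2\quad(i\in\mathcal N),\qquad \|u^+_{\mathcal B}\|\le4\delta^2+\tfrac\delta8\le\delta. \tag{15}$$

Now start with $\|x-x_\mu\|<d_B(\mu)$. Then $\|u\|<1$. Since $d_B(\mu)=O(\mu)$, we also have $\|u_{\mathcal B}\|\le\delta$ for small $\mu$. The diagonal entries of $\Pi_u$ lie in $[0,1]$, because $\Pi_u$ is diagonally similar to a Euclidean orthogonal projector. By (14), the other entries in a row $i\in\mathcal N$ have absolute value at most $4\epsilon\le1$. Hence $|u_i^+|\le\|u\|^2<1$. Together with (15), this places the first iterate in
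$$\Omega=\{u:\|u_{\mathcal B}\|\le\delta,\ -1<u_i\le\delta\text{ for }i\in\mathcal N\}.$$

Let $u\in\Omega$ and $i\in\mathcal N$. If $|u_i|\le\delta$, then (15) gives $|u_i^+|\le\delta^2+\delta/2\le\delta$. If $u_i<-\delta$, it gives $u_i^+\le\delta$ and
$$1+u_i^+\ge(1+u_i)(1-u_i-\delta/8)\ge(1+\delta/2)(1+u_i).$$
Thus $\Omega$ is invariant, and after finitely many steps $\|u\|_\infty\le\delta$. At that point $\|u\|\le1/8$, and Lemma 3.2.1 applies. □

The constant $2/3$ cannot be raised above $\lambda=\sqrt3-1\approx0.732$. To see this, take $A=(2,-\lambda^2)$, $b=Ae$, $c=e$, and $\mu=1$, so that $x_\mu=z_\mu=e$. Since $\lambda^2=2(1-\lambda)$, equation (12) sends $u=(-\lambda,0)$ to $u^+=(-\lambda^2/2,-1)$, where (3) is undefined.

### 3.3 Sphere of Convergence for System (4)

For errors in $\Lambda$, we measure progress by
$$\nu=\|f\|_{4/3}=\|\rho^{-1/2}(z_\mu p+x_\mu q)\|_{4/3}.$$

**Lemma 3.3.1** *Suppose that $d_P(\mu)=1$. If $(p,q)\in\Lambda$ and $\nu<2/15$, then the Newton step is defined and $\nu^+\le\frac{15}2\nu^2$. Consequently the iterates converge to $(x_\mu,y_\mu,z_\mu)$.*

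*Proof.* Lemma 3.1.2 gives $\rho\ge e$ and $\|Gf\|_4\le\sqrt2\,\nu$. Since $g=\rho^{-1/2}f$ and $h=\rho^{1/2}Gf$, we have
$$\|g\|\le\nu,\qquad \|gh\|_1\le\sqrt2\,\nu^2,\qquad \frac{|a_i|}{\rho_i}\le\big(f_i^2+(Gf)_i^2\big)^{1/2}\le\sqrt3\,\nu .$$
To bound $t$, use $p^Tq\ge0$ and both identities in (9):
$$\begin{aligned}\|t\|^2&\le\|g\|^2+\sum_i(1-\sigma_i)\,2p_iq_i\\ &\le\|g\|^2+\sum_i(1-\sigma_i)\big(\sigma_ig_i^2+2|g_ih_i|\big)\\ &\le\big(\tfrac54+2\sqrt2\big)\nu^2\le\tfrac92\nu^2 .\end{aligned}$$
By (11), $\|K\|_{4/3}\le\sqrt3\,\nu+3\nu\le5\nu<2/3$. The step is therefore defined, and $(I+K)f^+=\frac12Kf$ gives
$$\nu^+\le\frac{5\nu^2}{2(1-5\nu)}\le\frac{15}2\nu^2.$$
The hypotheses hold again at the next iterate, and $\nu$ tends to zero. Since $\nu$ is a norm on $\Lambda$, the iterates converge. □

**Theorem 3.3.2** *For every $\mu>0$,*
$$\max\left\{\frac13,\ 1-6\sqrt{\frac{d_P(\mu)}{\rho_{\min}}}\right\}d_P(\mu)\ \le\ r_P(\mu)\ \le\ d_P(\mu).$$

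*Proof.* The upper bound follows from the definition of $r_P$.

Let $d=d_P(\mu)$. Replacing $(b,c,\mu)$ by $(b/d,c/d,\mu/d^2)$ divides the central point and all Newton sequences by $d$, and leaves the cone $\Sigma$ unchanged. We may therefore assume $d=1$.

Take any starting point, and put $r=\|(p,q)\|$. The first step places the error in $\Lambda$, so by Lemma 3.3.1 it suffices to show that $\nu^+<2/15$. We will use
$$\|\rho^{-1/2}pq\|_{4/3}\le\rho_{\min}^{-1/2}\|pq\|_1\le\tfrac12\rho_{\min}^{-1/2}r^2. \tag{16}$$

Suppose first that $r<1/3$. By (11) and Lemma 3.1.2,
$$\|K\|_{4/3}\le\|a\|+\sqrt2\|t\|\le\sqrt3\,r<1.$$
Then (10) and (16) give
$$\nu^+\le\frac{r^2}{2(1-\sqrt3\,r)}<\frac1{18-6\sqrt3}<\frac2{15}.$$

Suppose next that $r<1-6\beta$, where $\beta=\rho_{\min}^{-1/2}$. Then $\beta<1/6$, the first step is defined, and $\|a/\rho\|_\infty\le\beta^2$. Dividing (10) by $e+a/\rho$ gives $f^++\tau\,(Gf^+)=v$, where
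$$\omega\equiv\|\tau\|\le\frac r{1-\beta^2}<1,\qquad \|v\|_{4/3}\le\frac{\beta}{2(1-\beta^2)}.$$
Let $W=\operatorname{diag}(|\tau|)$, $S=\operatorname{diag}(\operatorname{sign}\tau)$, and $\phi=W^{1/2}Gf^+$. Then
$$f^+=v-W^{1/2}S\phi,\qquad \phi=W^{1/2}Gv-W^{1/2}GW^{1/2}S\phi.$$
Since $\|\,|\tau|^{1/2}\|_4=\sqrt\omega$, Hölder's inequality and Lemma 3.1.2(ii),(iii) give
$$\|\phi\|\le\sqrt{2\omega}\,\|v\|_{4/3}+\omega\|\phi\|.$$
It follows that
$$\nu^+\le\|v\|_{4/3}+\sqrt\omega\,\|\phi\|\le\frac{\sqrt2\,\|v\|_{4/3}}{1-\omega}\le\frac{\beta}{\sqrt2\,(1-\beta^2-r)}.$$
Finally $1-\beta^2-r>\frac{35}6\beta$, so $\nu^+<6/(35\sqrt2)<2/15$. □

The usual local theorems for Newton's method [1, 6, 9] provide balls on which the error decreases at every step. Section 4.1 gives an example in which every Euclidean ball with this property is an arbitrarily small fraction of the sphere of convergence.

## 4 Sphere of Convergence: Asymptotic Results

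### 4.1 Nondegenerate Problems

In the setting of [10], both radii can be expressed through the optimal solution and the optimal simplex tableau. Define
$$T=(X^*_{\mathcal B})^{-1/2}A_{\mathcal B}^{-1}A_{\mathcal N}(Z^*_{\mathcal N})^{-1/2},\qquad \Gamma_0=\Big((\min_iw_i^*)^{-2}+\|T\|_{4/3\to4}^2\Big)^{1/2}.$$

**Theorem 4.1.1** *If the program is nondegenerate, then $r_B(\mu)=\mu/\|z_\mu\|_\infty$ for all sufficiently small $\mu$, and*
$$\frac1{3\Gamma_0}\le\liminf_{\mu\to0}r_P(\mu)\le\limsup_{\mu\to0}r_P(\mu)\le\frac{\sqrt3}{\Gamma_0}.$$

*Proof.* Since $|\mathcal B|=m<n$, we have $z^*\ne0$, and Theorem 3.2.2 gives the first assertion.

If $(\xi,\eta)\in\Lambda$ and $z^*\xi+x^*\eta=0$, then $\xi\in\mathcal T_x$ and $\eta\in\mathcal T_z$, so both vanish. Thus $(x^*,z^*)\notin\Sigma$, and $d_P(\mu)$ tends to $d_0=\operatorname{dist}((x^*,z^*),\Sigma)>0$.

The proofs of Lemmas 3.1.1 and 3.1.2 apply with center $(x^*,z^*)$. There $\rho=w^*$, and $(g_i,h_i)$ equals $(q_i,p_i)$ on $\mathcal B$ and $(p_i,-q_i)$ on $\mathcal N$. On $\Lambda$ we have $p_{\mathcal B}=-A_{\mathcal B}^{-1}A_{\mathcal N}p_{\mathcal N}$ and $q_{\mathcal N}=(A_{\mathcal B}^{-1}A_{\mathcal N})^Tq_{\mathcal B}$. Hence
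$$G=-\begin{bmatrix}0&T\\T^T&0\end{bmatrix}.$$
By duality, $T$ and $T^T$ have the same $4/3\to4$ norm. This is also the norm of $G$, because $\|f_{\mathcal B}\|_{4/3}^4+\|f_{\mathcal N}\|_{4/3}^4\le\|f\|_{4/3}^4$. Lemma 3.1.2(iv) now gives $1/\Gamma_0\le d_0\le\sqrt3/\Gamma_0$, and Theorem 3.3.2 completes the proof. □

As an example, minimize $\alpha^2x_2$ subject to $x_1+\alpha x_2=1$ and $x\ge0$, where $\alpha\ge1$. Here $x^*=(1,0)$, $z^*=(0,\alpha^2)$, and $T=1$. Hence $\liminf r_P(\mu)\ge1/(3\sqrt2)$ for every $\alpha$.

On the other hand, in the limit $\mu\to0$, equation (7) sends $p=q=(\epsilon,0)$ to
$$p^+=0,\qquad q^+=\frac{\epsilon^2}{1+\epsilon}(1,\alpha).$$
For small $\mu$, a ball on which the Euclidean error always decreases therefore has radius $O(1/\alpha)$.

### 4.2 Degenerate Problems

For a degenerate program, define
$$\kappa=\min\left\{\frac{\|f/w^*\|^2}{\|f^2/w^*\|}:\ f\in\mathcal T_x\cup\mathcal T_z,\ f\ne0\right\}. \tag{17}$$
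The quotient is positive, continuous, and homogeneous of degree zero, so $0<\kappa<\infty$.

**Lemma 4.2.1** *If the program is degenerate, then $d_P(\mu)/\mu\to\kappa$ as $\mu\to0$.*

*Proof.* We first prove the upper bound. Suppose that the minimum in (17) is attained at $f\in\mathcal T_x$. For $\lambda\geq0$ put
$$z(\lambda)=z_\mu-\lambda\,\frac{f^2/x_\mu}{\|f^2/x_\mu\|}.$$
Consider the quadratic form $\xi\mapsto\sum_i z_i(\lambda)\xi_i^2/(x_\mu)_i$ on the null space of $A$. It is positive definite for $\lambda=0$, and it vanishes at $\xi=f$ when
$$\lambda=\lambda_\mu\equiv\mu\,\frac{\|f/x_\mu\|^2}{\|f^2/x_\mu\|}.$$
The form is therefore singular for some $\lambda\in(0,\lambda_\mu]$. If $\xi\neq0$ lies in its kernel, then $\eta=-z(\lambda)\xi/x_\mu$ lies in the range of $A^T$. Thus $(x_\mu,z(\lambda))\in\Sigma$, and $d_P(\mu)\le\lambda_\mu$. Since $f$ is supported on $\mathcal B$, we have $\lambda_\mu/\mu\to\kappa$.

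If the minimum is attained in $\mathcal T_z$, exchange $x$ with $z$ and the null space of $A$ with the range of $A^T$. In either case, $\limsup d_P(\mu)/\mu\le\kappa$.

For the lower bound, take a sequence $\mu\to0$ along which $d_P(\mu)/\mu$ tends to its lower limit $\ell\le\kappa$. For each such $\mu$, choose a nearest point $(x,z)\in\Sigma$ and a nonzero $(\xi,\eta)\in\Lambda$ with $z\xi+x\eta=0$. Regroup the components as
$$w=(x_{\mathcal B},z_{\mathcal N}),\quad \bar w=(z_{\mathcal B},x_{\mathcal N}),\quad f=(\xi_{\mathcal B},\eta_{\mathcal N}),\quad \bar f=(\eta_{\mathcal B},\xi_{\mathcal N}).$$
Then $w\to w^*$. Along a subsequence, $\bar w/\mu\to e/w^*+v$ for some vector $v$ with $\|v\|\le\ell$.

The singularity equation reads $\bar f=-\bar wf/w$. Thus $f\ne0$, and we may assume that $\|f\|=1$ and $f\to f^*$. Since $\bar f\to0$, we have $(f^*_{\mathcal B},0)\in\mathcal T_x$ and $(0,f^*_{\mathcal N})\in\mathcal T_z$.

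Orthogonality gives $0=\xi^T\eta=-\sum_i\bar w_if_i^2/w_i$. Dividing by $\mu$ and passing to the limit, we obtain
$$\|f^*/w^*\|^2=-v^T\big((f^*)^2/w^*\big)\le\ell\,\|(f^*)^2/w^*\|\le\frac\ell\kappa\,\|f^*/w^*\|^2 .$$
The last step uses the triangle inequality and applies (17) to each of the two blocks of $f^*$. Hence $\ell\ge\kappa$. □

**Theorem 4.2.2** *If the program is degenerate, then*
$$\lim_{\mu\to0}\frac{r_P(\mu)}{\mu}=\kappa .$$
*Consequently, $r_P(\mu)$ is bounded away from zero as $\mu\to0$ if and only if the program is nondegenerate.*

*Proof.* We have $\rho_{\min}\to\min_iw_i^*>0$ and $d_P(\mu)=O(\mu)$. Theorem 3.3.2 gives $r_P(\mu)/d_P(\mu)=1-O(\sqrt\mu)$. Now apply Lemma 4.2.1 and Theorem 4.1.1. □

We can now compare the two systems outside the nondegenerate case.

**Corollary 4.2.3** *If the primal solution is unique, then $r_P(\mu)>r_B(\mu)$ for all sufficiently small $\mu$. Among programs with more than one primal solution, every positive number occurs as $\lim_{\mu\to0}r_P(\mu)/r_B(\mu)$.*

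*Proof.* Primal uniqueness gives $|\mathcal B|\le m<n$, so $z^*\ne0$. The nondegenerate case follows from Theorem 4.1.1.

In the degenerate case, (17) is attained at some $f\in\mathcal T_z$. We have $f^Tx_\mu=f^Tx^*=0$ and $x_\mu>0$, so $f$ has at least two nonzero components. With $v=f/w^*$, it follows that
$$\kappa\ge\frac{\|v\|^2}{\|z^*\|_\infty\|v\|_4^2}>\frac1{\|z^*\|_\infty}\ge\limsup_{\mu\to0}\frac{r_B(\mu)}\mu .$$

For the second assertion, minimize $x_3$ subject to $x_1+x_2+x_3=2\alpha$ and $x\ge0$, where $\alpha>0$. Here $x^*=(\alpha,\alpha,0)$, the dual solution is unique with $z^*=(0,0,1)$, and $\mathcal T_x$ is spanned by $(1,-1,0)$. Thus $r_B(\mu)/\mu\to1$ and $\kappa=\sqrt2/\alpha$. □

The degenerate experiments in [10] never showed a smaller radius for system (4). They sampled starting points with $z=\mu X^{-1}e$ and measured distance in $x$ alone, so they do not conflict with the corollary, which concerns the full sphere.

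## 5 Convex Quadratic Programming

Add $\frac12x^TQx$ to the objective of (1), with $Q$ symmetric positive semidefinite. Replace $c$ by $c+Qx$ in (2), (4), and the Standing Assumption. System (4) again has a unique solution with $x_\mu,z_\mu>0$ for each $\mu>0$, and these solutions remain bounded as $\mu\to0$ [12]. Their accumulation points solve (2).

**Theorem 5.1** *Theorem 3.3.2 holds for convex quadratic programs satisfying the Standing Assumption. Moreover, as $\mu\to0$,*
$$r_P(\mu)=\begin{cases}\Theta(1)&\text{if (2) has a unique solution, and it has }x+z>0,\\ \Theta(\sqrt\mu)&\text{if (2) has a unique solution, and }x_i=z_i=0\text{ for some }i,\\ \Theta(\mu)&\text{if (2) has more than one solution.}\end{cases}$$
*The constants in these three estimates depend on the problem.*

*Proof.* The subspace $\Lambda=\{(\xi,Q\xi-A^T\lambda):A\xi=0,\ \lambda\in R^m\}$ satisfies (5). With this choice, the arguments for system (4) in sections 3.1 and 3.3 apply unchanged. It remains to find the order of $d_P(\mu)$. Every solution $(\bar x,\bar y,\bar z)$ of (2) satisfies
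$$(x_\mu-\bar x)^TQ(x_\mu-\bar x)+\bar z^Tx_\mu+\bar x^Tz_\mu=n\mu, \tag{18}$$
and all three terms on the left are nonnegative.

Suppose that there are two solutions, and let $(\xi,\eta)\in\Lambda$ be the nonzero difference of their $(x,z)$ parts. By (18), $(z_\mu)_i=O(\mu)$ whenever $\xi_i\ne0$, and $(x_\mu)_i=O(\mu)$ whenever $\eta_i\ne0$. Formula (6) gives $d_P(\mu)=O(\mu)$. Since $\Sigma$ contains no positive point, we also have $d_P(\mu)\ge\mu/\|(x_\mu,z_\mu)\|_\infty$. This proves the third case.

Suppose now that the solution $(x^*,y^*,z^*)$ is unique, and put $\mathcal J=\{i:x_i^*=z_i^*=0\}$. Consider the polyhedron defined by the linear equations and inequalities of (2), together with
$$Qx=Qx^*,\qquad (z^*)^Tx+(x^*)^Tz=0.$$
Each of its points has $x^Tz=0$, so it consists of the solution alone. By (18), the central point violates its defining constraints by $O(\sqrt\mu)$. Hoffman's theorem [2] bounds the distance to a nonempty polyhedron by a constant times the constraint violation. The central point is therefore within $O(\sqrt\mu)$ of the solution.

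For $i\in\mathcal J$, the components $(x_\mu)_i$ and $(z_\mu)_i$ have product $\mu$, so both are $\Theta(\sqrt\mu)$, a known property of the central path [5]. Thus $\rho_{\min}=\Theta(1)$ if $\mathcal J$ is empty, and $\rho_{\min}=\Theta(\sqrt\mu)$ otherwise.

We know that $d_P(\mu)\le\rho_{\min}$. Suppose that $d_P(\mu)/\rho_{\min}\to0$ along a sequence $\mu\to0$. The nearest points of $\Sigma$ then tend to $(x^*,z^*)$. For $i\in\mathcal J$, their ratios $z_i/x_i$ eventually lie in a compact subset of $(0,\infty)$. A subsequence of the corresponding unit null vectors converges to a nonzero $(\xi,\eta)\in\Lambda$ with
$$\eta_i=0\ \text{ if }x_i^*>0,\qquad \xi_i=0\ \text{ if }z_i^*>0,\qquad \eta_i=-\lambda_i\xi_i\ \text{ if }i\in\mathcal J,$$
where $\lambda_i>0$. The inequality $\xi^T\eta\ge0$ forces $\xi_{\mathcal J}=\eta_{\mathcal J}=0$. A small displacement of $(x^*,z^*)$ along $(\xi,\eta)$ then yields another solution of (2), a contradiction. Hence $d_P(\mu)=\Theta(\rho_{\min})$. □

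## 6 Conclusion

Under full row rank and strict feasibility, the radius of the sphere of convergence for either system is, up to an absolute constant, the distance to the nearest point where the Newton step is undefined. This holds along the whole central path. For nondegenerate programs, we obtained the barrier radius exactly for small $\mu$ and replaced the constant $D_1$ of [10] by explicit two-sided bounds. For degenerate programs, the primal-dual radius is asymptotic to $\kappa\mu$. It eventually exceeds the barrier radius when the primal solution is unique, and it may be smaller otherwise.

The best universal lower constant for system (3) lies between $2/3$ and $\sqrt3-1$. We do not know the best constant for system (4). Our upper bound for that system comes from starting points that are not strictly positive, so the radius restricted to positive starting points remains a separate question.
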